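# A Short Proof of Convergence for Estimation and Control in Discounted Inventory Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the discounted lost-sales inventory system with linear costs and i.i.d. demands whose density is unknown and has finite mean. Minjárez-Sosa showed that value iteration, run with a new density estimate at each step, converges to the value function and leads to an optimal base stock policy. We give a short self-contained proof in which one two-sided inequality replaces the weighted-norm theory. The estimates need only converge in expected $L_1$ distance and have means no larger than the true mean; the original envelope and second-moment conditions are dropped. Almost surely, some accumulation point of the computed base stock levels is optimal. All of them are optimal if the estimates also converge almost surely in $L_1$, and an example shows that this can fail otherwise.

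**Keywords:** discounted cost, inventory systems, density estimation, nonstationary value iteration, base stock policies

**AMS subject classifications:** 90B05, 90C40, 93E20, 62G07

## 1. Introduction

A manager who does not know the distribution of demand can learn it while computing an ordering rule. In period $t$ the manager forms an estimate $\rho_t$ of the demand density and uses it for one step of value iteration. This produces a function $V_t$ and an ordering rule $g_t$. The questions are whether $V_t$ approaches the optimal cost $V^*$, and whether limits of the rules $g_t$ are optimal.

Schemes of this kind go back to [5, 7], and a version for general models with unbounded costs appears in [9]. For the lost-sales system, both questions are answered by the main results of Minjárez-Sosa [10, Theorems 5.1 and 5.3]. That proof builds a weight function as an infinite series and imports the weighted-norm dynamic programming theorem of [6]. It then shows that the estimator converges in a norm adapted to the weight, and concludes with a contraction estimate, Fatou's lemma and a verification argument.

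Recent work treats neighboring questions. The perturbation bounds in [3, 15] compare two stationary models, using a weight function in [3] and bounded costs in [15]. Empirical dynamic programming for inventories with bounded demand is studied in [4] and, over a finite horizon, in [12].

Our aim is to prove the results of [10] without any general theorem on Markov decision processes. The key fact is that $U(I)=V^*(I)+cI$ is nondecreasing, where $c$ is the unit ordering cost. Demand can only lower the stock, so averaging $U$ over *any* demand distribution can only lower $U$. A one-step induction then gives

$$-\varepsilon_t-\alpha^tU\le V_t-V^*\le\varepsilon_t,$$

where $\alpha$ is the discount factor and $\varepsilon_t$ is a discounted sum of estimation errors. The same induction identifies the limits of the ordering rules.

Several ingredients are classical, although we prove all that we use. The change of cost and the myopic argument in Section 3 are Veinott's [14]. The convexity induction for base stock rules belongs to early inventory theory (see, e.g., [1, 2], and [12, Lemma 1] for the form used here). Testing the model error against a Lipschitz value function is done in [3, 11, 15], and bounding value iterates by multiples of the optimal cost is an idea found in [8]. Our contribution is to combine these through the monotonicity of $U$, and to settle which accumulation points are optimal.

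Section 2 describes the model and Section 3 solves it for the true density. Section 4 treats the estimator. The main results are stated in Section 5 and proved in Section 6, and Section 7 contains closing remarks.

## 2. The inventory model

The stock $I_n\ge0$ and the order $q_n\ge0$ satisfy

$$I_{n+1}=(I_n+q_n-D_n)^+,\qquad n=0,1,\ldots \tag{1}$$

The demands $D_n\ge0$ are observable and i.i.d., with density $\rho$ and mean $\overline D<\infty$. One period costs

$$\tilde c(I,q,D)=cq+h(I+q-D)^++b(D-I-q)^+,$$

where $h>0$ and $b>c>0$. (Positivity of $c$ and $h$ is implicit in [10], in the definition of $Q^*$ and in Remark 3.2.) We write $C(I,q)=E\tilde c(I,q,D_0)$.

A policy $\gamma$ chooses each $q_n$ as a measurable function of the history up to $I_n$. For $\alpha\in(0,1)$ and $I_0=I$, put

$$V(\gamma,I)=E\sum_{n=0}^\infty\alpha^n\tilde c(I_n,q_n,D_n),\qquad V^*(I)=\inf_\gamma V(\gamma,I).$$

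A policy is *optimal* if it attains the infimum for every $I$. The *base stock policy* $\gamma^k$ with level $k\ge0$ orders $q_n=(k-I_n)^+$.

As in [10], let $Q^*=b\overline D/(c(1-\alpha))$. To state the results in their original form, fix any function $W:[0,\infty)\to[1,\infty)$ and any number $\beta$ with

$$C(I,q)\le W(I)\quad(I\ge0,\ 0\le q\le Q^*),\qquad 1\le\beta<1/\alpha, \tag{2}$$

and let $\|u\|_W=\sup_I|u(I)|/W(I)$. An example is $W(I)=1+(c+h)Q^*+b\overline D+hI$ with $\beta=1$. Every pair $(W,\beta)$ allowed in [10] satisfies (2), since the drift inequality imposed there gives $\inf W\le\beta\inf W$. We do not assume that drift inequality.

## 3. The control problem under the true density

Write $x\vee y=\max\{x,y\}$. For $y,s\ge0$ define

$$\ell(y,s)=cy+(h-\alpha c)(y-s)^++b(s-y)^+,$$

$$G(y)=\int_0^\infty\ell(y,s)\rho(s)\,ds,\qquad Pu(y)=\int_0^\infty u\big((y-s)^+\big)\rho(s)\,ds. \tag{3}$$

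As a function of $y$, $\ell$ has slope $c-b<0$ for $y<s$ and slope $h+(1-\alpha)c>0$ for $y>s$. So $G$ is convex and Lipschitz, with slopes between these two numbers. Also $\ell(y,s)\ge(1-\alpha)cy$, and therefore

$$G(y)>b\overline D\ge G(0)\qquad\text{for }y>Q^*. \tag{4}$$

Hence $G$ attains its minimum, and all its minimizers lie in $[0,Q^*]$. Set

$$U(I)=V^*(I)+cI,\qquad H=G+\alpha PU,\qquad S_n=D_0+\cdots+D_{n-1},\quad S_0=0.$$

**Lemma 3.1** *(a) If $K$ is any minimizer of $G$, then $\gamma^K$ is optimal and*

$$U(I)=\sum_{n=0}^\infty\alpha^nE\,G\big(K\vee(I-S_n)\big). \tag{5}$$

*(b) $U$ is nondecreasing and Lipschitz with constant $c+h/(1-\alpha)$, and*

$$U(I)=\min_{I\le y\le I+Q^*}H(y). \tag{6}$$

**Proof.** (a) Take any policy and let $y_n=I_n+q_n$. By (1), $\tilde c(I_n,q_n,D_n)=\ell(y_n,D_n)-cI_n+\alpha cI_{n+1}$. Summing gives

$$cI+\sum_{n<N}\alpha^n\tilde c(I_n,q_n,D_n)=\sum_{n<N}\alpha^n\ell(y_n,D_n)+\alpha^NcI_N.$$

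If the series on the right converges, the last term tends to $0$, because $0\le(1-\alpha)cI_N\le\ell(y_N,D_N)$. If it diverges, both sides tend to infinity. Since $D_n$ is independent of $y_n$, we obtain

$$V(\gamma,I)+cI=\sum_{n=0}^\infty\alpha^nE\,G(y_n). \tag{7}$$

Every policy has $y_n\ge(I-S_n)^+$. Under $\gamma^K$ we have $y_0=K\vee I$ and $y_{n+1}=K\vee(y_n-D_n)$, so $y_n=K\vee(I-S_n)$. By convexity, this point minimizes $G$ on $[(I-S_n)^+,\infty)$. Thus $\gamma^K$ minimizes every term of (7).

(b) The function $x\mapsto G(K\vee x)$ has slopes in $[0,\,h+(1-\alpha)c]$, so (5) gives the first two assertions. It also shows that $U$ is constant on $[0,K]$ and, on conditioning on $D_0$, that

$$U(I)=G(K\vee I)+\alpha PU(I).$$

As $PU$ is nondecreasing, it follows that $H(y)\ge U(I)$ for all $y\ge I$. The point $K\vee I$ lies in $[I,I+Q^*]$, and $H(K\vee I)=U(K\vee I)=U(I)$. ∎

## 4. Density estimation

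For $t\ge1$, let $\rho_t$ be a probability density on $[0,\infty)$ that depends measurably on the observed demands. Put $\delta_t=\|\rho_t-\rho\|_{L_1}$.

**Assumption 4.1** *For all $t$, $\int_0^\infty s\rho_t(s)\,ds\le\overline D$. Moreover, $E\delta_t\to0$.*

These are properties D.1, D.3 and D.4 of [10]. They can be obtained from any estimator $\hat\rho_t$ with $E\|\hat\rho_t-\rho\|_{L_1}\to0$, which is also the starting point there. Let $\mathcal D$ be any set of densities with means at most $\overline D$ that contains $\rho$, and fix a sequence dense in $\mathcal D$. Let $\rho_t$ be its first term whose $L_1$ distance from $\hat\rho_t$ is below $\operatorname{dist}(\hat\rho_t,\mathcal D)+1/t$. The triangle inequality gives $\delta_t\le2\|\hat\rho_t-\rho\|_{L_1}+1/t$. The exact projection used in [10] obeys the same bound, so it is covered too.

We measure the error through the tails:

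$$R(x)=\int_x^\infty\rho(s)\,ds,\qquad R_t(x)=\int_x^\infty\rho_t(s)\,ds,\qquad d_t=\int_0^\infty|R_t-R|\,dx.$$

Thus $d_t$ is the Wasserstein distance between the two demand laws. If $f$ is Lipschitz with constant $\lambda$, Fubini's theorem gives $\int f\rho=f(0)+\int f'R$, and likewise for $\rho_t$. Hence

$$\Big|\int_0^\infty f(s)\big(\rho_t(s)-\rho(s)\big)\,ds\Big|\le\lambda d_t. \tag{8}$$

**Lemma 4.2** *Under Assumption 4.1, $d_t\le2\overline D$ and $Ed_t\to0$. Also, $d_t\to0$ on every sample path on which $\delta_t\to0$.*

**Proof.** We use Scheffé's argument [13]. Since $\int R_t\le\overline D=\int R$,

$$d_t=\int(R_t-R)+2\int(R-R_t)^+\le2\int_0^\infty\min\{R(x),\delta_t\}\,dx.$$

Consequently $Ed_t\le2\int\min\{R(x),E\delta_t\}\,dx$. Both limits follow by dominated convergence. ∎

## 5. Estimation and control

Define $C_t$, $G_t$ and $P_t$ like $C$, $G$ and $P$, with $\rho_t$ in place of $\rho$. The procedure of [10] starts from $V_0=0$ and computes

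$$V_t(I)=\min_{0\le q\le Q^*}\big\{C_t(I,q)+\alpha P_tV_{t-1}(I+q)\big\},\qquad t\ge1. \tag{9}$$

By induction each $V_t$ is continuous and the minimum is attained. Let

$$\Lambda=\max\Big\{b,\frac h{1-\alpha}\Big\},\qquad\varepsilon_0=0,\qquad\varepsilon_t=\alpha\varepsilon_{t-1}+\Lambda d_t. \tag{10}$$

Then $\varepsilon_t=\Lambda\sum_{j<t}\alpha^jd_{t-j}$. By Lemma 4.2, $E\varepsilon_t\to0$, and $\varepsilon_t\to0$ on every sample path on which $\delta_t\to0$.

The two theorems below carry the same numbers as their counterparts in [10].

**Theorem 5.1** *Suppose that Assumption 4.1 holds and that $(W,\beta)$ satisfies (2).*

*(a) For all $t\ge0$, $\;0\le V_t\le W/(1-\alpha\beta)$.*

*(b) We have $|C_t-C|\le\Lambda d_t$. In particular,*

$$E\sup_{I\ge0,\ 0\le q\le Q^*}\frac{|C_t(I,q)-C(I,q)|}{W(I)}\to0.$$

*(c) For all $t\ge0$,*

$$-\varepsilon_t-\alpha^tU\le V_t-V^*\le\varepsilon_t, \tag{11}$$

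*and $E\|V_t-V^*\|_W\to0$.*

*(d) For each $t\ge1$ there is a level $K_t\in[0,Q^*]$ such that $g_t(I)=(K_t-I)^+$ attains the minimum in (9) for every $I$.*

**Remark 5.2** The levels $K_t$ depend on the data. Since $g_t(0)=K_t$, a function $g_\infty(I)=(K^*-I)^+$ is an accumulation point of $\{g_t(I)\}$ for every $I$ exactly when $K^*$ is an accumulation point of $\{K_t\}$. We call $K^*$ *optimal* if the stationary policy $\{g_\infty\}=\gamma^{K^*}$, with the realized level held fixed, is optimal.

**Theorem 5.3** *Under Assumption 4.1, almost surely $\{K_t\}$ has an optimal accumulation point. More precisely:*

*(a) On any sample path, if $K_{t_m}\to K^*$ and $\varepsilon_{t_m}\to0$ along a subsequence, then $K^*$ is optimal.*

*(b) Any almost sure limit of $\{K_t\}$ along a nonrandom subsequence is almost surely optimal.*

*(c) On any sample path with $\delta_t\to0$, every accumulation point of $\{K_t\}$ is optimal.*

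The statement in [10] does not say which accumulation point is taken. Its proof takes expectations along the subsequence, which corresponds to (b). Some qualification is necessary: Section 6.3 shows that, under the hypotheses of [10], an arbitrary accumulation point need not be optimal.

## 6. Proofs

Put $U_t(I)=V_t(I)+cI$ and $H_t=G_t+\alpha P_tU_{t-1}$. The expression in braces in (9) equals $H_t(I+q)-cI$, so (9) takes the same form as (6):

$$U_t(I)=\min_{I\le y\le I+Q^*}H_t(y). \tag{12}$$

Note that $P_tu\le u$ for every nondecreasing $u$, because $(y-s)^+\le y$.

### 6.1 Proof of Theorem 5.1

(a) Let $w(I)=hI+b\overline D$. Then $C_t(I,0)\le w(I)$ and $P_tw\le w$. Taking $q=0$ in (9) gives $0\le V_t\le w/(1-\alpha)$ by induction. The policy that never orders gives the same bound for $V^*$. Since $cQ^*\ge b\overline D$ and $Q^*\ge\overline D$,

$$W(I)\ge C(I,Q^*)\ge cQ^*+h(I+Q^*-\overline D)\ge w(I). \tag{13}$$

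As $\beta\ge1$, (a) follows.

(b) Apply (8) to $s\mapsto\tilde c(I,q,s)$, whose Lipschitz constant is at most $\max\{b,h\}\le\Lambda$. Then use $W\ge1$ and Lemma 4.2.

(c) Fix $y$ and let $f(s)=\ell(y,s)+\alpha U((y-s)^+)$. For $s>y$ we have $f'(s)=b$. For almost every $s<y$, Lemma 3.1(b) gives

$$-f'(s)=h-\alpha c+\alpha U'(y-s)\in\Big[-b,\ \frac h{1-\alpha}\Big].$$

So $f$ is $\Lambda$-Lipschitz. By the definitions of $H_t$ and $H$,

$$H_t(y)-H(y)=\int_0^\infty f(s)\big(\rho_t(s)-\rho(s)\big)\,ds+\alpha P_t(U_{t-1}-U)(y),$$

and by (8) the integral is at most $\Lambda d_t$ in absolute value.

We prove (11) by induction, noting that $V_t-V^*=U_t-U$. It holds for $t=0$ because $0\le V^*\le U$. If it holds for $t-1$, the last display and (10) give

$$-\varepsilon_t-\alpha^tP_tU\le H_t-H\le\varepsilon_t.$$

Now $P_tU\le U\le H$, by monotonicity of $U$ and (6). Therefore

$$(1-\alpha^t)H-\varepsilon_t\le H_t\le H+\varepsilon_t. \tag{14}$$

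Minimizing over $[I,I+Q^*]$ and using (6) and (12), we get $(1-\alpha^t)U-\varepsilon_t\le U_t\le U+\varepsilon_t$. This is (11).

Finally, $V^*\le w/(1-\alpha)$ and (13) give $\|U\|_W\le c/h+1/(1-\alpha)$. Hence

$$E\|V_t-V^*\|_W\le E\varepsilon_t+\alpha^t\|U\|_W\to0.$$

(d) Suppose that $U_{t-1}$ is convex and nondecreasing, as $U_0(I)=cI$ is. Then so is $y\mapsto U_{t-1}((y-s)^+)$ for each $s$, and hence so is $P_tU_{t-1}$. The function $G_t$ is convex, and it satisfies (4) because $\rho_t$ has mean at most $\overline D$. Thus $H_t$ is continuous and convex, with $H_t(y)>H_t(0)$ for $y>Q^*$.

Let $K_t\in[0,Q^*]$ be the smallest minimizer of $H_t$. The minimum in (12) is attained at $y=K_t\vee I$, that is, at $q=(K_t-I)^+$. Moreover, $U_t(I)=H_t(K_t\vee I)$ is again convex and nondecreasing, which completes the induction. ∎

### 6.2 Proof of Theorem 5.3

By (14) and (11),

$$(1-\alpha^t)H(K_t)-\varepsilon_t\le H_t(K_t)=U_t(0)\le U(0)+\varepsilon_t.$$

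Along the subsequence in (a), continuity of $H$ yields $H(K^*)\le U(0)$. Since $H\ge G+\alpha U(0)$, it follows that

$$G(K^*)\le(1-\alpha)U(0)=\min G,$$

where the equality is (5) at $I=0$. By Lemma 3.1(a), $K^*$ is optimal. This proves (a). Part (c) follows because $\delta_t\to0$ implies $\varepsilon_t\to0$.

Since $E\varepsilon_t\to0$, every nonrandom subsequence has a further nonrandom subsequence along which $\varepsilon_t\to0$ almost surely. Together with (a), this proves (b). The levels along such a subsequence lie in $[0,Q^*]$, so they have an accumulation point, and by (a) it is almost surely optimal. ∎

### 6.3 An accumulation point that is not optimal

Let $\rho$ be uniform on $[1,2]$ and let $\sigma$ be the uniform density on $[0,1]$. Take any estimator that satisfies Assumption 4.1 and is bounded by the envelope $1_{[0,2]}$. Replace its value by $\sigma$ whenever $D_{t-1}\le1+1/t$. This adds at most $2/t$ to $E\delta_t$ and preserves the mean bound and the envelope. The new estimator is its own projection on the set of densities used in [10], so it meets all the hypotheses there.

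The replacement events are independent and have probabilities $1/t$. By the Borel–Cantelli lemma, almost surely $\rho_t=\sigma$ infinitely often. At those times $G_t$, and hence $H_t$, is strictly increasing on $[1,\infty)$, so $K_t\le1$. Thus $\{K_t\}$ almost surely has an accumulation point $k\le1$.

However, $G'(y)=c-b+(b+h-\alpha c)\int_0^y\rho(s)\,ds$ is negative on $[0,1]$ and slightly beyond $1$. So $G(k)>\min G$, and (7) gives

$$V(\gamma^k,0)=\frac{G(k)}{1-\alpha}>V^*(0).$$

## 7. Concluding remarks

Convergence of the values and optimality of the limiting policy both come from (14), which rests on the inequalities $P_tU\le U\le H$. The weight $W$ plays no part in that induction and serves only to express the conclusions in the form used in [10]. The envelope, the second moment and the weighted norm on densities are not needed.

We have kept the procedure of [10] unchanged, including its use of $\overline D$ in the order cap and in the constraint on the estimator. The proof of (11) uses neither that constraint nor the fact that the estimates have densities. The bound therefore holds for any sequence of demand distributions with finite means, including the empirical distributions.

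## References

[1] Arrow KJ, Karlin S, Scarf H. Studies in the Mathematical Theory of Inventory and Production. Stanford: Stanford University Press; 1958

[2] Bellman R, Glicksberg I, Gross O. On the optimal inventory equation. Management Science. 1955;**2**:83-104

[3] Bozkurt B, Mahajan A, Nayyar A, Ouyang Y. Model approximation in MDPs with unbounded per-step cost. arXiv:2402.08813; 2024

[4] Chen X, Isik ES, Milz J. Asymptotic analysis of empirical dynamic programming in infinite-horizon stochastic optimal control. arXiv:2607.21520; 2026

[5] Federgruen A, Schweitzer PJ. Nonstationary Markov decision problems with converging parameters. Journal of Optimization Theory and Applications. 1981;**34**:207-241

[6] Hernández-Lerma O, Lasserre JB. Further Topics on Discrete-Time Markov Control Processes. New York: Springer-Verlag; 1999

[7] Hernández-Lerma O, Marcus SI. Adaptive control of discounted Markov decision chains. Journal of Optimization Theory and Applications. 1985;**46**:227-235

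[8] Lincoln B, Rantzer A. Relaxing dynamic programming. IEEE Transactions on Automatic Control. 2006;**51**:1249-1260

[9] Minjárez-Sosa JA. Approximation and estimation in Markov control processes under a discounted criterion. Kybernetika. 2004;**40**:681-690

[10] Minjárez-Sosa JA. Density estimation in inventory control systems under a discounted optimality criterion. In: Statistical Methodologies. London: IntechOpen

[11] Müller A. How does the value function of a Markov decision process depend on the transition probabilities? Mathematics of Operations Research. 1997;**22**:872-885

[12] Qin H, Simchi-Levi D, Zhu R. Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380; 2026

[13] Scheffé H. A useful convergence theorem for probability distributions. Annals of Mathematical Statistics. 1947;**18**:434-438

[14] Veinott AF Jr. Optimal policy for a multi-product, dynamic, nonstationary inventory problem. Management Science. 1965;**12**:206-222

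[15] Zhou Y, Song Y, Yüksel S. Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs. arXiv:2410.14116; 2024
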